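\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[textwidth=14cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}{{\rm rms}}

\title{Ordered Nonnegative Low Rank Matrix Approximation\\ with the Optimal Error Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular value decomposition gives best approximations of all ranks from one ordered list of rank-one terms, but for a nonnegative matrix its partial sums can have negative entries. We determine how much accuracy is lost when every partial sum must be nonnegative. The benchmark is the globally optimal Nonnegative Low Rank Matrix (NLRM) approximation, chosen separately for each rank. There are two main results. (i) Every nonnegative matrix with $n$ columns has a rank-one expansion with nonnegative partial sums in which, for all $r$ at once, the first $(1+\delta)r+O(\sqrt r)$ terms come within a factor $O(\delta^{-1}\sqrt{\log n})$ of the optimal rank-$r$ error. The expansion is computed by convex optimization and random sampling, although the benchmark is NP-hard to compute. (ii) The order $\sqrt{\log n}$ is optimal, even with any constant multiple of $r$ terms and unlimited computation. Among bounds that do not involve the size of the matrix, the optimal factor is $\sqrt r$, up to logarithms of $r$. We also show that $O(\varepsilon^{-1}r\sqrt{\log n})$ terms suffice for a factor $1+\varepsilon$.
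\end{abstract}

\vspace{3mm}
\noindent
Keywords: Nonnegative matrix, low-rank approximation, singular value decomposition, ordered expansion, lower bounds

\vspace{3mm}
\noindent
AMS subject classifications. 15A23, 15B48, 65F55.

\section{Introduction}

Images, word counts and discretized probability densities are stored as nonnegative matrices. A compressed version of such a matrix can be used in place of the original only if it is nonnegative as well. The right rank is seldom known in advance, so one also wants the components to come in order of importance: a user should be able to stop after any number of them, or to add more without recomputing the earlier ones. Without the sign constraint, the singular value decomposition (SVD) does this perfectly. This paper asks what can replace it under the constraint.

Throughout, $A\in\R_+^{m\times n}$ is nonzero and $m\ge n\ge2$. We write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values and $A_r$ for a truncated SVD of rank at most $r$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The symbols $\ge$ and $|\cdot|$ are applied to matrices entrywise, and $\preceq$ is the semidefinite order. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

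\subsection{Related Work}

Song and Ng \cite{SN} studied the Nonnegative Low Rank Matrix (NLRM) problem, which we write as
\begin{equation}\label{nlrm}
e_r^+(A)=\min\{\|A-X\|_F:\ \rank(X)\le r,\ X\ge0\}.
\end{equation}
They gave two reasons to prefer it to nonnegative matrix factorization (NMF) \cite{LS}. Its error can be smaller, and the SVD of its solution ranks the components. Their third experiment plots the error against the number of leading components retained. These truncations, however, need not be nonnegative. For example,
$$
A=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}
$$
is its own NLRM approximation of rank three, and the $(1,3)$ entry of $A_2$ is $-(2-\sqrt2)/4$.

Later algorithms treat one prescribed rank. They use tangent spaces \cite{SNJ}, sketching \cite{MB}, quasioptimal projections with a local convergence theory \cite{Bud}, or constrained corrections \cite{WBQZ}. The convex relaxation in \cite{GRG} can certify that a computed solution is optimal. In general \eqref{nlrm} is hard. For $r=2$ it coincides with NMF \cite{CR}, and Vandaele \cite{Van} recently proved this case strongly NP-hard.

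Ordered nonnegative components have been sought through rank-one downdating \cite{BGV} and recursive underapproximation \cite{GG1}. There each term is nonnegative. Such terms cannot compete with \eqref{nlrm}, because matrices of rank three can have arbitrarily large nonnegative rank (see \cite{GG2}). Closest to our question is the nested nonnegative cone analysis of Zhang, Lu and Marron \cite{ZLM}, which lowers the rank one step at a time by solving a problem of the form \eqref{nlrm} at each step. To our knowledge, no ordered method has been shown to approximate $e_r^+(A)$ for all $A$ and $r$, and no lower bound of the kind proved here was known.

Several of our tools are borrowed. Random projections of a factorization are a standard source of entrywise approximations; see \cite{UT}. Repeating a scaled-down rank-one decomposition in order to control its partial sums is a device of Pe{\l}czy\'nski \cite{Pel}. Our lower bounds are similar in spirit to the finite-dimensional spaces without good bases of Gluskin \cite{Glu} and Szarek \cite{Sza}. In their problem the terms are operators on a fixed space and must be controlled uniformly. Here the terms are arbitrary and only an average error is controlled, so a different argument is needed. We use Warren's theorem \cite{War} in the manner of Alon, Frankl and R\"odl \cite{AFR}, a leave-one-out bound on leverage scores as in \cite{CLM}, and Talagrand's transportation inequality \cite{Tal}.

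\subsection{The Contribution}

\begin{definition}
A \emph{nonnegative expansion} of $A$ is a finite sum $A=\sum_tu_tv_t^T$ all of whose partial sums
$$
X_k=\sum_{t\le k}u_tv_t^T
$$
are nonnegative. The vectors $u_t$ and $v_t$ are arbitrary real vectors. We put $X_0=0$, and $X_k=A$ when $k$ exceeds the number of terms.
\end{definition}

Every $X_k$ is feasible for \eqref{nlrm} at rank $k$, and the first $k$ terms take $k(m+n)$ numbers to store. An exact counterpart of the Eckart--Young theorem would give $\|A-X_k\|_F=e_k^+(A)$ for all $k$. Our results say how close one can come.

\begin{itemize}
\item
For each fixed $K>1$, every $A$ has a nonnegative expansion such that
\begin{equation}\label{headline}
\|A-X_k\|_F\le C_K\sqrt{\log n}\;e^+_{\lfloor k/K\rfloor}(A)\qquad\text{for all }k\ge k_K,
\end{equation}
where $C_K$ and $k_K$ depend only on $K$. It is computed without solving \eqref{nlrm}, and its partial sums are exactly nonnegative (Theorem \ref{th1}).
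\item
The factor $\sqrt{\log n}$ in \eqref{headline} is optimal for every fixed $K$, however large (Theorem \ref{th3}). Thus the Eckart--Young theorem has no nonnegative counterpart, even up to constant factors in both rank and error. Since the benchmark is itself nonnegative, this loss is the cost of the ordering.
\item
In \eqref{headline} one may replace $\sqrt{\log n}$ by $\sqrt k$. Among bounds that are independent of $m$ and $n$, this is optimal up to a power of $\log k$ (Theorems \ref{th1} and \ref{th4}).
\item
A factor $1+\varepsilon$ is possible for all $r$ with $O(\varepsilon^{-1}r\min\{\sqrt r,\sqrt{\log n}\})$ terms (Theorem \ref{th2}). No constant factor is possible with $O(r^{1+\gamma})$ terms if $\gamma<1/15$ (Theorem \ref{th4}).
\end{itemize}

Section 2 describes the algorithm and states the upper bounds. Section 3 constructs the matrices that give the lower bounds. Section 4 lists the questions that remain. The longer proofs are collected in the Supplementary Information.

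\section{Nonnegative Expansions}

Suppose that $Y$ and $Y'$ are nonnegative approximations of two different ranks. The segment between them is nonnegative, but rank-one steps from $Y$ to $Y'$ leave this segment. Our plan is to stay close to the segment in every entry, and to absorb the deviation in one additional term.

We call a nonnegative matrix of rank at most one a \emph{cushion}. By the SVD, every matrix $Z$ can be written as
\begin{equation}\label{fact}
Z_{ij}=\langle x_i,y_j\rangle,\qquad\sum_i\|x_i\|^2=\sum_j\|y_j\|^2=\|Z\|_*,
\end{equation}
with vectors of dimension $\rank(Z)$. The cushion with entries $\|x_i\|\|y_j\|$ dominates $|Z|$ and has Frobenius norm $\|Z\|_*$. In particular, a sum of cushions is dominated by a single cushion whose norm is at most the sum of their norms.

Consider a list of $q$ matrices of rank at most one, with partial sums $S_0=0,S_1,\dots,S_q$. We say that the list \emph{tracks $Z$ within $H$} if
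$$
|S_t-\theta Z|\le H\qquad\text{whenever }\theta\in[0,1]\text{ and }|t-\theta q|\le1 .
$$

\begin{lemma}\label{track}
Let $Z\in\R^{m\times n}$ and $1\le q\le3n$. There is a list of $q$ terms that tracks $Z$ within a cushion $H$ with
$$
\|H\|_F\le C\min\Big\{1,\sqrt{\frac{\log n}{q}}\Big\}\|Z\|_* .
$$
If $\rank(Z)\le q$, the list can be chosen to have sum $Z$. It is obtained from \eqref{fact} by a random choice that succeeds with probability at least $1/2$.
\end{lemma}

\subsection{The Algorithm}

In place of \eqref{nlrm} we solve the convex problem
\begin{equation}\label{convex}
\min_Z\ \|Z\|_F+r^{-1/2}\|Z\|_*\qquad\text{subject to}\quad A_r+Z\ge0 .
\end{equation}
If $X$ solves \eqref{nlrm}, then $X-A_r$ is feasible, has rank at most $2r$, and has Frobenius norm at most $2e_r^+(A)$. Hence the value of \eqref{convex} is at most $5e^+_r(A)$. Since $\sigma_{r+1}(A)\le e_r^+(A)$, every feasible $Z$ whose objective is within $\sigma_{r+1}(A)$ of the minimum satisfies
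\begin{equation}\label{Zbound}
\|Z\|_F+r^{-1/2}\|Z\|_*\le6e_r^+(A).
\end{equation}

To \emph{merge} several lists, we assign the time $t/q$ to the $t$-th term of a list of length $q$, and we sort all terms by time. Ties are broken arbitrarily.

\begin{algorithm}[h]
\caption{Nonnegative Expansion}\label{alg}
\textbf{Input:} A nonnegative matrix $A$ and a number $\delta\in[0,1]$.\\
1: Put $\eta=\delta/13$, $r_0=0$, $r_1=1$ and $r_{i+1}=r_i+\lceil\eta r_i+\sqrt{r_i}\,\rceil$ for $i\ge1$. Let $I$ be the first index with $r_I\ge\rank(A)$.\\
2: For $0<i<I$, let $Z_i$ solve \eqref{convex} for $r=r_i$, to the accuracy above. Put $Z_0=Z_I=0$.\\
3: For $0\le i<I$, use Lemma \ref{track} to get a list $\mathcal D_i$ of $r_{i+1}-r_i$ terms that sums to $D_i=A_{r_{i+1}}-A_{r_i}$ and tracks it within a cushion $H_i'$.\\
4: For $0<i<I$, use Lemma \ref{track} to get a list $\mathcal Z_i$ of $q_i=1+\lfloor\eta^2r_i\rfloor$ terms that tracks $Z_i$ within a cushion $H_i''$. For $i=0$ and $i=I$, take the empty list and $H_i''=0$.\\
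5: For $0\le i<I$, use \eqref{fact} to get a cushion $H_i\ge H_i'+2H_i''+H_{i+1}''$. Put $H_{-1}=H_I=0$.\\
6: \textbf{for} $i=0,1,\dots,I$\\
7: \quad append $H_i$ and then $-H_{i-1}$;\\
8: \quad if $i<I$, append the merge of $\mathcal D_i$, $\mathcal Z_{i+1}$ and $-\mathcal Z_i$;\\
9: \textbf{end}\\
\textbf{Output:} The appended terms, in order.
\end{algorithm}

The cost consists of $O(\sqrt n)$ problems \eqref{convex}, each a semidefinite program, together with SVDs and matrix products. The random choices are repeated until the bound of Lemma \ref{track} holds, so they affect only the running time.

\begin{theorem}\label{th1}
For every nonnegative $A$ and every $\delta\in[0,1]$, Algorithm \ref{alg} returns a nonnegative expansion such that
$$
\|A-X_k\|_F\le C\min\Big\{\sqrt k,\ \frac{\sqrt{\log n}}{\delta}\Big\}\,e_r^+(A)
$$
for all $r\ge1$ and all $k\ge(1+\delta)r+32\sqrt r$. For $\delta=0$ the minimum is $\sqrt k$.
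\end{theorem}

With more terms the factor can be brought close to one. The next result uses exact solutions of \eqref{nlrm}, so it is an existence statement.

\begin{theorem}\label{th2}
For every nonnegative $A$ and every $\varepsilon>0$, there is a nonnegative expansion such that
$$
\|A-X_k\|_F\le(1+\varepsilon)\,e_r^+(A)
$$
for all $r\ge1$ and all $k\ge Cr\big(1+\varepsilon^{-1}\min\{\sqrt r,\sqrt{\log n}\}\big)$.
\end{theorem}

Lemma \ref{track} and both theorems are proved in the Supplementary Information.

\section{Lower Bounds}

We now construct matrices for which every nonnegative expansion has a poor partial sum. The argument has two parts. First, any short expansion must at some time place a sizable bilinear form on blocks where $A$ is zero. Second, a nonnegative block of low rank can carry such a form only if its norm is much larger than that of the form.

\subsection{The Construction}

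Put $b=1000$. For integers $j\ge\Delta\ge b$, let
\begin{equation}\label{param}
d=2\Delta^2j,\qquad p=b\Delta d,\qquad J=\Delta^2,\qquad N=bJ,\qquad T=Jd .
\end{equation}
Then $j\le d\le p\le T$ and $N\le p\le Nd$. Below, $\beta$ ranges over $\{1,\dots,N\}$, $\alpha$ ranges over the subsets of $\{1,\dots,N\}$ of size $\Delta$, and $\E_\alpha$ is the average over $\alpha$. For a matrix $F=[F_1,\dots,F_N]$ with $p\times d$ blocks, let $\Pi_\alpha$ be the orthogonal projection of $\R^p$ whose kernel is spanned by the columns of the $F_\beta$ with $\beta\in\alpha$.

\begin{lemma}\label{rigid}
There is a matrix $F\in\{-1,1\}^{p\times Nd}$ with the following property. If $U_{\alpha,i}\in\R^{p\times d}$ and $G_{i,\beta}\in\R^{d\times d}$ satisfy
$$
\Pi_\alpha F_\beta=\sum_{i=1}^JU_{\alpha,i}G_{i,\beta}\qquad\text{for all }\alpha,\beta,
$$
then
$$
\E_\alpha\sum_{i=1}^J\sum_{\beta\in\alpha}\sigma_{2j}(U_{\alpha,i}G_{i,\beta})^2>\frac{p}{300J}.
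$$
\end{lemma}

For $\beta\in\alpha$ the sum $\Pi_\alpha F_\beta$ is zero, and the lemma says that its summands cannot all be small. No bound on the norms of the factors is assumed.

Let $\|X\|_\rms$ denote the root mean square of the entries of $X$. Let $\mathcal X\subset\R^p$ and $\mathcal Y\subset\R^d$ be finite families of vectors, each with mean zero and identity covariance under the uniform distribution. For a matrix $X$ indexed by $\mathcal X\times\mathcal Y$, put
$$
B(X)=\E_{x,y}\,X(x,y)\,xy^T\in\R^{p\times d}.
$$
Bessel's inequality gives $\sigma_j(B(X))\le\|X\|_\rms/\sqrt j$ for every $X$. We say that $(\mathcal X,\mathcal Y)$ has \emph{gain} $\kappa$ if
\begin{equation}\label{gain}
\sigma_j(B(X))\le\frac{\|X\|_\rms}{\kappa\sqrt j}\qquad\text{whenever }X\ge0\text{ and }\rank(X)\le T .
\end{equation}

Take $F$ from Lemma \ref{rigid}. Our matrix has rows $(\alpha,x)$ and columns $(\beta,y)$, with $x\in\mathcal X$ and $y\in\mathcal Y$, and entries
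\begin{equation}\label{hard}
A\big((\alpha,x),(\beta,y)\big)=\Lambda\,\mathbf 1_{\beta\notin\alpha}+x^T\Pi_\alpha F_\beta\,y .
\end{equation}
Both terms vanish for $\beta\in\alpha$. We choose $\Lambda$ large enough that $A\ge0$.

\begin{proposition}\label{main}
Let $K\ge1$ and $\Delta\ge2bK$, and suppose that $(\mathcal X,\mathcal Y)$ has gain $\kappa$. Then the matrix \eqref{hard} has rank at most $2p$, and every nonnegative expansion with $X_T=A$ satisfies
\begin{equation}\label{low1}
\max_{d\le k\le T}\|A-X_k\|_F>c\kappa\Delta^{-4}e_N^+(A).
\end{equation}
Consequently, every nonnegative expansion has an index $k\in[d,T]$ with
\begin{equation}\label{low2}
\|A-X_k\|_F>c\kappa\Delta^{-4}e^+_{\lfloor k/K\rfloor}(A).
\end{equation}
\end{proposition}

\begin{proof}
The first term of \eqref{hard} is nonnegative and has rank at most $N$. The second has rank at most $p$, and its mean square is $\E_{\alpha,\beta}\|\Pi_\alpha F_\beta\|_F^2\le pd$. So $\rank(A)\le2p$, and the best nonnegative approximation of rank $N$ has root mean square error at most $\sqrt{pd}$.

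Write $X^{\alpha\beta}$ for the $(\alpha,\beta)$ block of a matrix $X$. Then $B(A^{\alpha\beta})=\Pi_\alpha F_\beta$. For a rank-one matrix,
$$
B\big((uv^T)^{\alpha\beta}\big)=\big(\E_xu(\alpha,x)x\big)\big(\E_yv(\beta,y)y\big)^T .
$$
Divide the first $T$ terms into $J$ consecutive groups of $d$. We obtain
$$
B(X_{id}^{\alpha\beta})-B(X_{(i-1)d}^{\alpha\beta})=U_{\alpha,i}G_{i,\beta},
$$
with factors as in Lemma \ref{rigid}. Now use $\sigma_{2j}(B-B')\le\sigma_j(B)+\sigma_j(B')$, the bound \eqref{gain}, and $A^{\alpha\beta}=0$ for $\beta\in\alpha$. This gives
$$
\frac p{300J}<\frac4{\kappa^2j}\sum_{i=1}^J\E_\alpha\sum_{\beta\in\alpha}\|X_{id}^{\alpha\beta}\|_\rms^2
\le\frac{4JN}{\kappa^2j}\max_{1\le i\le J}\|A-X_{id}\|_\rms^2 .
$$
By \eqref{param}, the maximum exceeds $pd\,\kappa^2/(2400b\Delta^8)$. This proves \eqref{low1}.

Finally, $d/K\ge N$ and $T/K\ge2p$. If $X_T=A$, then \eqref{low2} follows from \eqref{low1}. Otherwise it holds for $k=T$, where its right side is zero.
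\end{proof}

It remains to find families with a large gain. In the next two lemmas, $4\le j\le d\le p\le T$ are arbitrary integers.

\subsection{The First Example}

The first example uses Gaussian samples, centered and whitened.

\begin{lemma}\label{sample}
There is an absolute constant $C_0$ such that the following holds. If $\nu\ge T^{C_0}$ and $4T\log^4\nu\le j^2$, then there are families $\mathcal X$ and $\mathcal Y$ of $\nu$ vectors each with gain $c\sqrt{\log\nu}$.
\end{lemma}

\begin{theorem}\label{th3}
Let $n$ be larger than an absolute constant, and let $1\le K\le(\log n)^{1/8}$. There is a nonnegative $n\times n$ matrix $A$ such that every nonnegative expansion of $A$ has an index $k\ge\log n$ with
$$
\|A-X_k\|_F>\frac{c\sqrt{\log n}}{K^4}\;e^+_{\lfloor k/K\rfloor}(A).
$$
\end{theorem}

\begin{proof}
Take $\Delta=\lceil2bK\rceil$, $j=\lceil8\Delta^4\log^4n\rceil$ and $\nu=\lfloor\sqrt n\rfloor$. Then $T=2\Delta^4j$ is at most a fixed power of $\log n$, and Lemma \ref{sample} applies. The matrix \eqref{hard} has at most $N^\Delta\nu\le n$ rows and columns. Apply \eqref{low2}, and pad the matrix with zeros to size $n\times n$. Padding does not change $e_r^+$. An expansion of the padded matrix restricts to an expansion of the original one, and its errors do not increase.
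\end{proof}

\subsection{The Second Example}

When the size of the matrix is unrestricted, we can use all sign vectors.

\begin{lemma}\label{cube}
The families $\mathcal X=\{-1,1\}^p$ and $\mathcal Y=\{-1,1\}^d$ have gain
$$
\kappa=\frac{c\,j}{\sqrt T\,(\log T)^{5/2}} .
$$
\end{lemma}

\begin{theorem}\label{th4}
{\rm(1)} For all $K\ge1$ and $k_0$, there is a nonnegative matrix $A$ such that every nonnegative expansion has an index $k\ge k_0$ with
$$
\|A-X_k\|_F>\frac{c\sqrt k}{K^8(\log k)^{5/2}}\;e^+_{\lfloor k/K\rfloor}(A).
$$
{\rm(2)} For all $0\le\gamma<1/15$ and $\rho\ge1$, there is a nonnegative matrix $A$ for which no nonnegative expansion satisfies $\|A-X_k\|_F\le\rho\,e_r^+(A)$ for all $r\ge1$ and $k\ge\rho r^{1+\gamma}$.
\end{theorem}

\begin{proof}
By Lemma \ref{cube} and \eqref{param}, the factor in Proposition \ref{main} is at least
\begin{equation}\label{factor}
c\sqrt d\,\Delta^{-7}(\log T)^{-5/2}.
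\end{equation}
For (1), take $\Delta=\lceil2bK\rceil$ and $j\ge\max\{\Delta,k_0\}$. Every $k\in[d,T]$ satisfies $\sqrt k\le\Delta\sqrt d$ and $T\le k^2$, so \eqref{low2} gives the claim.

For (2), choose $a>14$ with $\gamma(a+1)<1$. Put $j=\lceil\Delta^{a-2}\rceil$ and let $\Delta\to\infty$. Then \eqref{factor} tends to infinity. Since $T/p=\Delta/b$ and $p=O(\Delta^{a+1})$, we eventually have $T\ge\rho(2p)^{1+\gamma}$ and $d\ge\rho N^{1+\gamma}$. An expansion with the stated property would then have $X_T=A$ and would contradict \eqref{low1}.
\end{proof}

\section{Concluding Remarks}

A nonnegative matrix can be expanded into ordered rank-one components so that every truncation is nonnegative. With a constant factor more terms than the rank, the best possible ratio to the optimal NLRM error is of order $\sqrt{\log n}$, and Algorithm \ref{alg} attains it. We leave the following questions open.
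\begin{enumerate}
\item
Our bounds do not match in their dependence on $K$. A constant error ratio can be achieved with $K=O(\sqrt{\log n})$, and it requires $K\ge c(\log n)^{1/8}$. For matrices of unrestricted size, it takes between $r^{16/15-o(1)}$ and $O(r^{3/2})$ terms. What are the true exponents?
\item
The matrices of Section 3 are very large and have many zero blocks. We have not run numerical experiments, and the ratio on image or text data may be much smaller than the worst case.
\item
Nonnegative expansions make sense for other losses, such as the Kullback--Leibler divergence, and for tensors. We do not know the optimal ratios there.
\end{enumerate}

\section*{Supplementary Information}

This part contains the proofs of Lemma \ref{track}, Theorems \ref{th1}--\ref{th2} and Lemmas \ref{rigid}--\ref{cube}. We use concentration on the sphere, Bernstein's tail inequality and the bounded differences inequality, all of which are in \cite{BLM}. We also use the following two results.

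\begin{proposition}[Warren \cite{War}]\label{warren}
Consider $M$ real polynomials of degree at most $3$ in $s\le M$ variables. At the points where none of them vanishes, their signs form at most $(12eM/s)^s$ different vectors.
\end{proposition}

\begin{proposition}[Talagrand \cite{Tal}]\label{talagrand}
Let $\mu$ be a probability measure on $\R^q$ with relative entropy $D$ with respect to the standard Gaussian measure. There is a coupling of $x\sim\mu$ and a standard Gaussian vector $x'$ with $\E\|x-x'\|^2\le2D$.
\end{proposition}

\vspace{3mm}
\noindent
{\bf Proof of Lemma \ref{track}}:
Take the factorization \eqref{fact}, and let the $t$-th term have entries $\langle x_i,g_t\rangle\langle g_t,y_j\rangle$. The vectors $g_t$ are chosen as follows. If $\rank(Z)\le q$, regard $x_i$ and $y_j$ as vectors in $\R^q$, and let $g_1,\dots,g_q$ be a uniformly random orthonormal basis. Then $S_q=Z$. If $\rank(Z)>q$, let the $g_t$ be independent $N(0,q^{-1}I)$ vectors when $q>\log n$, and zero when $q\le\log n$.

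The entries of $S_t-(t/q)Z$ are $\langle M_tx_i,y_j\rangle$, where $M_t=\sum_{s\le t}g_sg_s^T-(t/q)I$. With the convention $0/0=0$, put
$$
\xi_i=\max_{j,t}\frac{|\langle M_tx_i,y_j\rangle|}{\|x_i\|\|y_j\|},\qquad H_{ij}=\Big(\xi_i+\frac1q\Big)\|x_i\|\|y_j\| .
$$
Then $H$ is a cushion, and the list tracks $Z$ within $H$.

If $q\le\log n$, then $\|M_t\|\le1$, and so $\|H\|_F\le2\|Z\|_*$. Suppose that $q>\log n$. For a fixed unit vector $z$ and every $u>0$,
$$
\mathbb P\Big\{|\langle M_tz,z\rangle|>C\big(\sqrt{u/q}+u/q\big)\Big\}\le2e^{-u}.
$$
For Gaussian vectors this is Bernstein's inequality. For an orthonormal basis it holds because $\langle M_tz,z\rangle$ is distributed as a centered $2$-Lipschitz function of a uniform point on the sphere in $\R^q$. Polarization and a union bound over at most $3n^2$ pairs $(j,t)$ give $\E\xi_i^2\le Cq^{-1}\log n$. Hence $\E\|H\|_F^2\le Cq^{-1}(\log n)\|Z\|_*^2$, and Markov's inequality completes the proof. $\quad\Box$

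\vspace{3mm}
Both upper bounds use the following observation.

\begin{lemma}\label{assemble}
Let $Y_0,\dots,Y_I$ be nonnegative matrices, let $H_0,\dots,H_{I-1}$ be cushions, and put $H_{-1}=H_I=0$. Suppose that a list of terms of rank at most one has sum $A$ and is divided into stages $0,\dots,I-1$. Assume that every partial sum $S$ in stage $i$, including those at its beginning and end, satisfies
\begin{equation}\label{tube}
|S-(1-\theta)Y_i-\theta Y_{i+1}|\le H_i\qquad\text{for some }\theta\in[0,1].
\end{equation}
Insert $H_i$ and $-H_{i-1}$ before stage $i$, or at the end if $i=I$. Let $k_i$ be the position of $-H_{i-1}$. The result is a nonnegative expansion with $X_{k_I}=A$, and for $k_i\le k<k_{i+1}$,
$$
\|A-X_k\|_F\le\max\{\|A-Y_i\|_F,\|A-Y_{i+1}\|_F\}+2\|H_i\|_F+\|H_{i+1}\|_F .
$$
\end{lemma}

\begin{proof}
We have $X_1=H_0\ge0$. For $k_i\le k<k_{i+1}$, the matrix $X_k$ is $S+H_i$ or $S+H_i+H_{i+1}$, with $S$ as in \eqref{tube}. Therefore $0\le X_k-(1-\theta)Y_i-\theta Y_{i+1}\le2H_i+H_{i+1}$.
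\end{proof}

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th1}}:
Put $Y_i=A_{r_i}+Z_i\ge0$, and let stage $i$ be the merged list of line 8.

\noindent
(i) (Nonnegativity) Let $S^i_t$ be the partial sums of $\mathcal Z_i$, and let $S^i$ be its total. Stage $i$ leads from $A_{r_i}+S^i$ to $A_{r_{i+1}}+S^{i+1}$, so the stages have sum $A$. A partial sum in stage $i$ has the form
$$
A_{r_i}+S'+(S^i-S^i_t)+S^{i+1}_{t'},
$$
where $S'$ is a partial sum of $\mathcal D_i$. Let $\theta$ be the time of the last term used in this stage, or $0$ if there is none. From each of the three lists, of length $q$ say, the number of terms used differs from $\theta q$ by at most one. Thus the last three summands are within $H_i'$, $2H_i''$ and $H_{i+1}''$ of $\theta D_i$, $(1-\theta)Z_i$ and $\theta Z_{i+1}$, respectively. This gives \eqref{tube}.

\noindent
(ii) (Errors) Let $1\le i<I$, and put $\omega_i=\min\{\sqrt{r_i},\delta^{-1}\sqrt{\log n}\}\ge\sqrt{\log2}$. We have $r_{i+1}\le3r_i$ and $\|D_i\|_*\le\sqrt{r_{i+1}-r_i}\,e^+_{r_i}(A)$. Also $q_i\ge\eta^2r_i$. Lemma \ref{track} and \eqref{Zbound} therefore give $\|H_i\|_F\le C\omega_ie^+_{r_i}(A)$. By \eqref{Zbound} again, $\|A-Y_i\|_F\le7e^+_{r_i}(A)$. Lemma \ref{assemble} now yields
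\begin{equation}\label{stage}
\|A-X_k\|_F\le C\omega_ie^+_{r_i}(A)\qquad(k_i\le k<k_{i+1}).
\end{equation}
In this range $k\ge r_i$, since $\mathcal D_0,\dots,\mathcal D_{i-1}$ contain $r_i$ terms.

\noindent
(iii) (Length) We have $\sqrt{r_{i+1}}-\sqrt{r_i}\ge1/3$, so $i\le3\sqrt{r_i}$. Moreover, $\sum_{l=1}^i\eta r_l\le3r_i$. For $1\le i\le I$ it follows that
$$
k_i\le r_i+2\sum_{l=1}^i(1+\eta^2r_l)+2(i+1)\le(1+6\eta)r_i+14\sqrt{r_i}.
$$
Given $r\ge1$, let $i$ be the first index such that $r_i\ge r$ or $i=I$. Then $r_i\le(1+\eta)r+\sqrt r\le3r$, and so $k_i\le(1+13\eta)r+32\sqrt r$. For $k\ge k_i$, either $X_k=A$, or \eqref{stage} applies in a stage whose rank is at least $r$. $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th2}}:
Put $r_0=0$ and $r_i=2^{i-1}$ for $i\ge1$, and stop at the first $I$ with $r_I\ge\rank(A)$. Let $Y_i$ solve \eqref{nlrm} at rank $r_i$. The matrix $D_i=Y_{i+1}-Y_i$ has rank at most $q_i=r_i+r_{i+1}\le3n$, and $\|D_i\|_F\le2e^+_{r_i}(A)$. Write $\omega(r)=\min\{\sqrt r,\sqrt{\log n}\}$. Put $h_0=1$ and $h_i=\lceil C_1\omega(r_i)/\varepsilon\rceil$ for $i\ge1$.

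Lemma \ref{track} gives $q_i$ terms that sum to $D_i/h_i$ and track it within a cushion $H_i$. If the absolute constant $C_1$ is large enough, then $\|H_i\|_F\le\varepsilon e^+_{r_i}(A)/3$ for $i\ge1$. Let stage $i$ consist of $h_i$ repetitions of this list. Then \eqref{tube} holds, and Lemma \ref{assemble} gives
$$
\|A-X_k\|_F\le(1+\varepsilon)e^+_{r_i}(A)\qquad(i\ge1,\ k\ge k_i).
$$
Given $r$, take the first $i$ such that $r_i\ge r$ or $i=I$. Then $r_{i-1}<r$, and so $k_i=\sum_{l<i}h_lq_l+2(i+1)\le Cr(1+\omega(r)/\varepsilon)$. $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Lemma \ref{rigid}}:
Let $M=pNd$ be the number of entries of $F$. We show that fewer than $2^M$ sign matrices admit factors that violate the conclusion. Fix such a matrix and such factors.

\noindent
(i) (Splitting the right factors) Fix $i$, $\alpha$ and $\beta\notin\alpha$. Put
$$
S=\sum_{\beta'\in\alpha\cup\{\beta\}}G_{i,\beta'}G_{i,\beta'}^T,\qquad W=(S^\dagger)^{1/2}G_{i,\beta},
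$$
where $S^\dagger$ is the pseudoinverse. Then $G_{i,\beta}=S^{1/2}W$ and $\|W\|\le1$. Let $Q$ be the projection onto the right singular vectors of $W$ whose squared singular values exceed $1/2$, and let $t_{\alpha,i,\beta}=\rank(Q)\le2\|W\|_F^2$. Write
$$
G_{i,\beta}=G'_{i,\beta}+G''_{i,\beta},\qquad G''_{i,\beta}=G_{i,\beta}Q ;
$$
this splitting depends on $\alpha$. The SVD of $W$ shows that $W(I-Q)W^T\preceq I-WW^T$. Multiplying by $S^{1/2}$ on both sides gives
\begin{equation}\label{dom}
G'_{i,\beta}(G'_{i,\beta})^T\preceq\sum_{\beta'\in\alpha}G_{i,\beta'}G_{i,\beta'}^T .
\end{equation}
For a fixed union $\alpha\cup\{\beta\}$, the $\Delta+1$ possible values of $\|W\|_F^2$ add up to $\rank(S)\le d$. Hence $\E_\alpha\sum_i\sum_{\beta\notin\alpha}t_{\alpha,i,\beta}\le2JNd/\Delta$. By Markov's inequality we can fix one $\alpha$ for which both
\begin{equation}\label{goodalpha}
\sum_i\sum_{\beta\notin\alpha}t_{\alpha,i,\beta}\le\frac{6JNd}{\Delta},\qquad
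\sum_i\sum_{\beta\in\alpha}\sigma_{2j}(U_{\alpha,i}G_{i,\beta})^2\le\frac p{100J}.
\end{equation}

\noindent
(ii) (Approximating $F$) Consider the span of the columns of $F_\beta$ and the first $2j-1$ left singular vectors of $U_{\alpha,i}G_{i,\beta}$, over all $i$ and all $\beta\in\alpha$. Its dimension is at most $\Delta d+2jJ\Delta=2p/b$. Let $P$ be the orthogonal projection with this kernel. Then $P\Pi_\alpha=P$, and $\|PU_{\alpha,i}G_{i,\beta}\|\le\sigma_{2j}(U_{\alpha,i}G_{i,\beta})$ for $\beta\in\alpha$. For $\beta\notin\alpha$ we have
\begin{equation}\label{approx}
F_\beta=(I-P)F_\beta+\sum_iPU_{\alpha,i}G''_{i,\beta}+E_\beta,\qquad E_\beta=\sum_iPU_{\alpha,i}G'_{i,\beta}.
\end{equation}
For $\beta\in\alpha$ the same formula holds if we set $G'_{i,\beta}=G''_{i,\beta}=0$. By \eqref{dom}, \eqref{goodalpha} and the Cauchy--Schwarz inequality,
$$
\|E_\beta\|^2\le J\sum_i\sum_{\beta'\in\alpha}\|PU_{\alpha,i}G_{i,\beta'}\|^2\le\frac p{100}.
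$$
So $E=[E_1,\dots,E_N]$ satisfies $\|E\|_F^2\le M/100$. Therefore $F-E$ has the same strict sign as $F$ in all but $M/100$ entries.

\noindent
(iii) (Counting) There are at most $(d+1)^{JN}\le2^{M/b}$ choices for the ranks of the $G''_{i,\beta}$. Fix one. Write $(I-P)F$ and each $G''_{i,\beta}$ as a product of two factors, and treat these factors and the matrices $PU_{\alpha,i}$ as free variables. By \eqref{approx}, the entries of $F-E$ are fixed polynomials of degree at most three in at most
$$
\frac{2p}b(p+Nd)+Jpd+2d\cdot\frac{6JNd}\Delta\le\frac{(4+1+12)M}b
$$
variables. We may remove zero entries by adding a small constant, which is one more variable. The total is at most $M/50$, so Proposition \ref{warren} allows at most $(600e)^{M/50}\le2^{M/4}$ sign patterns. Each pattern is within Hamming distance $M/100$ of at most $2^{M/10}$ sign matrices. Altogether there are at most $2^{M/b+M/4+M/10}<2^M$ possibilities for $F$. $\quad\Box$

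\vspace{3mm}
\noindent
{\bf Proof of Lemma \ref{sample}}:
Put $l=j-2\ge j/2$, $\theta=\frac1{12}\sqrt{l^{-1}\log\nu}$ and $h=\nu^{1/16}$. Then $T\log^4\nu\le l^2$ and $\theta\le1/12$. We take $C_0$ large enough for all the estimates below.

\noindent
(i) (A positive test kernel) Let $\mathcal V$ be the set of $p\times d$ matrices with $l$ singular values equal to one and the others equal to zero. For $V\in\mathcal V$, consider the Gaussian pair $(x,y)$ with standard marginals and $\E xy^T=-\theta V$. Let $W_V>0$ be its density with respect to the product of the marginals, and write
$$
W_V(x,y)=1-\theta x^TVy+R_V(x,y).
$$
In the rest of this step, $x$ and $y$ are independent standard Gaussian vectors. By Mehler's formula, the integral operator with kernel $R_V$ has nonzero singular values $\theta^k$, $k\ge2$, with multiplicities $\binom{l+k-1}k\le l^k$. Its Schatten $4$-norm therefore satisfies
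$$
\|R_V\|_{S_4}^4\le\sum_{k\ge2}(l\theta^4)^k\le2l^2\theta^8\le\frac1T .
$$
A Gaussian integral gives
$$
\E W_V^4=(1-\theta^2)^{-3l/2}(1-9\theta^2)^{-l/2}\le e^{8l\theta^2}=\nu^{1/18}.
$$
Also $\E(\theta x^TVy)^4\le9\theta^4l^2\le\log^2\nu$, so $\E R_V^4\le C\nu^{1/18}$. Let $\bar R_V$ be $R_V$ clipped to $[-h,h]$. Then $\E(R_V-\bar R_V)^2\le h^{-2}\E R_V^4\le T^{-1/2}$. The Schatten $4$-norm is at most the Hilbert--Schmidt norm, so $\|\bar R_V\|_{S_4}^4\le16/T$.

\noindent
(ii) (Sampling) Draw independent standard Gaussian vectors $x_1,\dots,x_\nu\in\R^p$ and $y_1,\dots,y_\nu\in\R^d$. The fourth power of the Schatten $4$-norm of the matrix $(\bar R_V(x_s,y_t)/\nu)_{s,t}$ is
$$
\Phi_V=\nu^{-4}\sum_{s,s',t,t'}\bar R_V(x_s,y_t)\bar R_V(x_{s'},y_t)\bar R_V(x_{s'},y_{t'})\bar R_V(x_s,y_{t'}).
$$
Separating the terms with $s=s'$ or $t=t'$ gives $\E\Phi_V\le16/T+2h^4/\nu\le17/T$. Changing one sample changes $\Phi_V$ by at most $4h^4/\nu$. By the bounded differences inequality,
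$$
\mathbb P\{\Phi_V>18/T\}\le\exp\big(-\sqrt\nu/(16T^2)\big).
$$
Choose a $\nu^{-1}$-net of $\mathcal V$ in the spectral norm with at most $(3\nu)^{pd}$ elements. By a union bound and the usual Gaussian tail estimates, there is a sample with the following properties: $\Phi_V\le18/T$ for every $V$ in the net; all sample vectors have squared length at most $h$; and both samples have second moment matrix $\preceq2I$ and covariance matrix $\succeq I/2$. Fix this sample.

\noindent
(iii) (Testing a nonnegative matrix) On the sample we have $1-\theta x^TVy+\bar R_V\ge0$. Indeed, this quantity is at least $W_V$ where $R_V\le h$, and elsewhere it equals $1-\theta x^TVy+h\ge1$.

Let $X\ge0$ have rank at most $T$, and put $B_0=\nu^{-2}\sum_{s,t}X_{st}x_sy_t^T$. For $V$ in the net, H\"older's inequality for Schatten norms gives
$$
\theta\langle B_0,V\rangle\le\nu^{-2}\sum_{s,t}X_{st}\big(1+\bar R_V(x_s,y_t)\big)\le\big(1+(T\Phi_V)^{1/4}\big)\|X\|_\rms\le4\|X\|_\rms .
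$$
We have $\|B_0\|_*\le2\sqrt d\,\|X\|_\rms$. Passing from the net to all of $\mathcal V$, we get $l\sigma_l(B_0)\le5\|X\|_\rms/\theta$, that is,
$$
\sigma_l(B_0)\le\frac{60\|X\|_\rms}{\sqrt{l\log\nu}} .
$$
Let $\mathcal X$ and $\mathcal Y$ be the centered and whitened samples. Centering changes $B_0$ by a matrix of rank at most two, and whitening increases its singular values by a factor of at most two. Hence $\sigma_j(B(X))\le2\sigma_l(B_0)$. $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Lemma \ref{cube}}:
Let $X\ge0$ have rank at most $T$ and $\|X\|_\rms=1$. Let $\sigma_i,u_i,v_i$ be the singular values and vectors of $B(X)$, and put $s=2\sigma_j/\pi$. We may assume $s>0$. We must show that
\begin{equation}\label{goal}
s\le C(\log T)^{5/2}\sqrt T\,j^{-3/2}.
\end{equation}
Norms of kernels below refer to the standard Gaussian measure in each variable.

\noindent
(i) (Reduction to a Gaussian kernel) For independent standard Gaussian vectors $\xi\in\R^p$ and $\xi'\in\R^d$, the kernel $\tilde X=X({\rm sign}\,\xi,{\rm sign}\,\xi')$ satisfies $\E\tilde X\xi\xi'^T=(2/\pi)B(X)$. For $i\le j$ put
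$$
x_i=\frac{\sigma_j}{\sigma_i}\langle u_i,\xi\rangle+\sqrt{1-\frac{\sigma_j^2}{\sigma_i^2}}\;g_i,\qquad y_i=\langle v_i,\xi'\rangle,
$$
where the $g_i$ are further independent standard Gaussian variables. Then $x$ and $y$ are independent standard Gaussian vectors in $\R^j$. The kernel $Y(x,y)=\E[\tilde X\mid x,y]$ is bounded and nonnegative. It has rank at most $T$ and $L^2$ norm at most one, and $\E\,Y(x,y)xy^T=sI$.

\noindent
(ii) (Dominating the bilinear part) For $|t|\le1/2$, let $P_tf(x)=\E_gf(tx+\sqrt{1-t^2}g)$, with $g$ standard Gaussian. This operator preserves nonnegativity, and it multiplies Hermite polynomials of degree $k$ by $t^k$. Bernstein's inequality for a polynomial $f$ of degree at most $q$ gives $|f'(0)|\le2q\max_{|t|\le1/2}|f(t)|$. By the Hahn--Banach theorem, there is a signed measure $\mu$ on $[-1/2,1/2]$, of total variation at most $2q$, such that $\int f\,d\mu=f'(0)$ for all these polynomials. Put
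$$
L=\int P_t\,d\mu(t),\qquad L_+=\int P_t\,d|\mu|(t).
$$
The operator $L$ is the identity on degree one. On every other degree it is multiplication by a number of modulus at most $q2^{-q}$. Therefore
$$
(L\otimes L)Y=s\langle x,y\rangle+E(x,y),
$$
where $E$ has rank at most $2T$ and $L^2$ norm at most $q2^{-q}$. Choose $q=\lceil C\log T\rceil$ so that $E$ has nuclear norm at most one. The kernel $Z=(L_+\otimes L_+)Y$ has rank at most $T$ and $L^2$ norm at most $4q^2$. Since $Y\ge0$,
\begin{equation}\label{major}
s|\langle x,y\rangle|\le Z(x,y)+|E(x,y)|\qquad\text{for all }x,y .
\end{equation}
Factoring $E$ as in \eqref{fact} shows that $\E|E(x,y)|\le1$ under \emph{every} coupling of two standard Gaussian vectors. In the same way,
$$
Z(x,y)=\langle\varphi(x),\psi(y)\rangle,\qquad\E\|\varphi\|^2=\E\|\psi\|^2\le\zeta:=4q^2\sqrt T,
$$
where $\varphi$ and $\psi$ take values in $\R^T$.

\noindent
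(iii) (A coupling) We construct $y$ that is correlated with several points but independent of a noisy average of their values of $\varphi$. Put
$$
\mathcal I=\frac T2\log(1+\zeta^2),\qquad h=\Big\lceil\frac{2\mathcal I}j\Big\rceil\le\frac{CT\log T}j .
$$
Let $x^1,\dots,x^h\in\R^j$ and $g\in\R^T$ be independent standard Gaussian vectors, and put
$$
w=\frac1h\sum_{i=1}^h\varphi(x^i)+\frac g{\sqrt{T\zeta}} .
$$
The average has second moment at most $\zeta$. By the capacity bound for a Gaussian channel, the mutual information between $w$ and $(x^1,\dots,x^h)$ is at most $\mathcal I$. Apply Proposition \ref{talagrand} to the conditional law of $(x^1,\dots,x^h)$ given $w$. We obtain independent standard Gaussian vectors $z^1,\dots,z^h$, jointly independent of $w$, with $\sum_i\E\|x^i-z^i\|^2\le2\mathcal I$.

Let $\epsilon_1,\dots,\epsilon_h$ be uniform random signs, independent of each other and of everything else. Put
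$$
y=h^{-1/2}\sum_i\epsilon_iz^i,\qquad y'=h^{-1/2}\sum_i\epsilon_ix^i .
$$
Both vectors are standard Gaussian, and $y$ is independent of $w$. Moreover $\E\|y-y'\|^2\le2\mathcal I/h\le j$, so $\E\langle y',y\rangle\ge j/2$. By \eqref{major},
\begin{align*}
\frac{sj}{2\sqrt h}&\le\frac sh\sum_i\E\,\epsilon_i\langle x^i,y\rangle\le\frac1h\sum_i\E Z(x^i,y)+1\\
&=\E\langle w,\psi(y)\rangle-\frac{\E\langle g,\psi(y)\rangle}{\sqrt{T\zeta}}+1 .
\end{align*}
By independence, the first term is $\langle\E\varphi,\E\psi\rangle$. This is the mean of $Z$ under the product measure, so it is at most $4q^2$. The second term has modulus at most one by the Cauchy--Schwarz inequality. Hence $s\le Cq^2\sqrt h/j$, which gives \eqref{goal}. $\quad\Box$

\end{document}
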